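# A sharp $N^{4/3}$ speed limit for temperature control in the two-rate Naming Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-rate Naming Game, a model of Large Language Model (LLM) populations, a listener accepts a known word with probability $\pi$ and an unknown word with probability $\phi$. Decoding temperature moves both rates. We determine, up to logarithms, how far this knob can accelerate consensus among $N$ fully connected agents that start with distinct words. Every controller needs at least $N^{4/3}/(2\ln^3N)$ interactions, even if it sees the whole history and resets both rates before each one. If the available settings include one with $3\pi-2\phi-1>0$ and two with different $\phi$, a feedback controller reaches consensus in $O(N^{4/3}\ln^3N)$ interactions. If instead $\phi$ follows a preset schedule bounded away from zero, at least $N^{3/2}/(2\ln^3N)$ are needed. All three bounds hold with probability tending to one. The knob treats all words alike, and the controller gains its advantage by rectifying finite-size fluctuations.

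## I. Introduction

When no convention is intrinsically better than another, a population must break the symmetry by itself, and this takes time. For the Naming Game (NG) on the complete graph, simulations and scaling arguments suggested about $N^{3/2}$ interactions [1,2]. Foxall proved a lower bound of $N^{3/2-o(1)}$, and an upper bound of $O(N\ln N)$ once only two words remain [3]. The same scale appears in distributed computing. Starting from distinct opinions, 3-Majority takes $N^{1/2+o(1)}$ rounds of $N$ updates [4], and no fixed label-symmetric rule with a bounded number of samples has a smaller exponent [5].

LLM agents come with a parameter that an operator can change during a run. De Nobili, Iyer, Codello and Burioni [6] describe an LLM listener at decoding temperature $T$ by a consolidation rate $\pi(T)$ and a repaint rate $\phi(T)$. Their two-word mean field orders when
$$R\equiv3\pi-2\phi-1>0,$$
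which extends the threshold of Ref. [7]. For $N\le150$ they measure effective exponents $\beta$ in $t_c\sim N^\beta$ from about $1.3$ to $2$, and they propose temperature as a control parameter.

This leaves open how much the parameter can achieve. Related work on control injects the desired state at chosen nodes [8] or changes who talks to whom [9]. Temperature can do neither, since it acts equally on all agents and all words.

Here we answer the question for the two-rate rule, started from distinct words. We prove:

*(i)* a lower bound $\beta\ge4/3$ for every architecture and every feedback law;

*(ii)* a controller with $\beta=4/3$ for every architecture in which $R>0$ at some temperature and $\phi$ is not constant;

*(iii)* a lower bound $\beta\ge3/2$ when $\phi$ is scheduled in advance and bounded away from zero.

The idea of rectifying fluctuations with a global switch comes from the feedback ratchet of Cao, Dinis and Parrondo [10]. In our setting the fluctuating quantity is the distribution of a word over short and long inventories.

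## II. Model

Agent $i$ holds an inventory $P_i$ of $k_i$ words. Initially each agent holds one private word. This is equivalent to letting an empty agent invent a fresh word at its first interaction, in either role.

In one step, a uniformly chosen speaker $i$ sends a uniform word $v\in P_i$ to a uniformly chosen listener $j\ne i$. The answer is YES with probability $\pi$ if $v\in P_j$, and with probability $\phi$ otherwise. After YES both inventories become $\{v\}$. After NO the listener's inventory becomes $P_j\cup\{v\}$. A YES with $v\notin P_j$ is a *repaint*. The consensus time $t_c$ is the number of steps until one word is left.

We let each ordered pair interact at rate $1/N$ in a continuous time $t$, so a unit of time contains $N-1$ steps on average. An *architecture* is the set $\mathcal A\subseteq[0,1]^2$ of available pairs $(\pi(T),\phi(T))$. A *controller* chooses $(\pi_t,\phi_t)\in\mathcal A$ from the history before $t$ and private coins. It does not know the next pair or word. Step-by-step controllers are included, and they can implement any continuous-time controller by simulating the clock.

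Throughout, $\ell=\ln N$, and $c,C$ are positive constants that may change between lines. "With high probability" means with probability $1-o(1)$. "With overwhelming probability" (w.o.p.) means with failure probability $N^{-\omega(1)}$. Once a bound is known to hold w.o.p., we stop the process at its first violation. We write $\|\cdot\|$ for the supremum norm on $[0,1]$, and a bar for a running supremum in time.

## III. Microscopic decomposition

For a set $W$ of words and $s\in[0,1]$, put $\Gamma_i(s)=|P_i\cap W|\,s^{k_i-1}$ and
$$G_W=\sum_i\Gamma_i,\qquad n_W=\int_0^1G_W\,ds=\sum_i\frac{|P_i\cap W|}{k_i},\qquad Z=\frac1N\sum_is^{k_i}.\tag1$$
The next transmitted word lies in $W$ with probability $n_W/N$. A single word $v$ has $H_v=G_v(1)=\|G_v\|$ holders, and $H_{vv'}$ agents hold both $v$ and $v'$.

A triple $(i,j,v)$ with $v\in P_i$ occurs at rate $1/(Nk_i)$. We allow $i=j$ as an in-inventory event that is always answered NO, and set $\pi_{ij}=\pi\mathbf 1_{i\ne j}$.

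**Lemma 1.** *Let $\gamma=1+\phi-(1-\phi)s$ and $S=N^{-2}\sum_vn_vH_v$. Under any controller,*
$$dG_W=\big(-\gamma G_W+[2\phi+(1-\phi)Z]\,n_W+I_W\big)dt+dM_W,\tag2$$
$$dZ=\big(-\gamma Z+2\phi s+O(S)\big)dt+dM^Z,\tag3$$
*where $M_W$ and $M^Z$ are martingales and*
$$I_W=\sum_{i,j}\sum_{v\in P_i\cap P_j}\frac{(\pi_{ij}-\phi)\big(2\mathbf 1_W(v)-\Gamma_i-\Gamma_j\big)-(1-\phi)\big(\mathbf 1_W(v)s^{k_j}-(1-s)\Gamma_j\big)}{Nk_i}.\tag4$$

*Proof.* If $v\notin P_j$, the mean change of $G_W$ is
$$\phi\big(2\mathbf 1_W(v)-\Gamma_i-\Gamma_j\big)+(1-\phi)\big(\mathbf 1_W(v)s^{k_j}-(1-s)\Gamma_j\big).$$
Summing this over all triples gives the first two terms of (2). If $v\in P_j$, the true mean change is $\pi_{ij}(2\mathbf 1_W(v)-\Gamma_i-\Gamma_j)$, and $I_W$ is the resulting correction.

For $NZ$, the out-inventory mean change is $\phi(2s-s^{k_i}-s^{k_j})-(1-\phi)(1-s)s^{k_j}$. In-inventory triples have total rate $NS$, which gives (3). ∎

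Define a reference profile by $\dot z=-\gamma z+2\phi s$ and $z_0=s$. Put $b=2\phi+(1-\phi)z$ and $g=\partial_sz$. Then $0\le z\le1$ and
$$\dot g=-\gamma g+b,\qquad g_0=1,\qquad \int_0^1g_t\,ds=1.$$
Equation (2) becomes
$$dG_W=(-\gamma G_W+b\,n_W+e_W)\,dt+dM_W,\qquad e_W=(1-\phi)(Z-z)n_W+I_W.\tag5$$
With $\Phi_t=\int_0^t\phi_u\,du$, the damping factor satisfies
$$E_{u,t}(s)\equiv e^{-\int_u^t\gamma}\le e^{-(\Phi_t-\Phi_u)}e^{-(1-s)(t-u)}.$$
Solve (3) and integrate the noise by parts on unit intervals. This step is pathwise, so it remains valid under feedback. By (A1) of the Appendix, w.o.p. for $t\le N$,
$$|Z_t-z_t|(s)\le C\big(\bar S+\ell^2N^{-1/2}\big)\Big(1+\int_0^tE_{u,t}(s)\,du\Big).\tag6$$

## IV. Results

**Theorem 1 (speed limit).** *Uniformly over controllers with values in $[0,1]^2$, with high probability*
$$t_c\ge N^{4/3}/(2\ln^3N).$$
*This remains true if the in-inventory acceptance probability may also depend on the pair and on the word.*

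**Theorem 2 (feedback attains it).** *Fix an architecture containing a point with $R>0$ and two points with different $\phi$. There is a controller for which, with high probability,*
$$t_c\le CN^{4/3}\ln^3N.$$

**Theorem 3 (preset schedules do not).** *Fix $\phi_0>0$. If $\phi_t\ge\phi_0$ is a deterministic function of $t$, then for any control of $\pi_t$, with high probability*
$$t_c\ge N^{3/2}/(2\ln^3N).$$

The following heuristic explains the exponent. A word of weight $n$ has an ordering drift of order $n^2/N$, and fluctuations of order $\sqrt n$ per unit time. Changing $\phi$ changes the relative worth of short and long inventories, so well-timed changes turn the fluctuations into a drift. The equation $\dot n\approx\sqrt n+n^2/N$ has its bottleneck at $n=N^{2/3}$, and crossing it takes time $N^{1/3}$.

## V. Finite-size scaling under arbitrary feedback

We prove Theorem 1. Since $\phi$ may vanish, inventories can become long. We therefore bound the weight of every set of words that could fit in an inventory.

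Let $x=N^{2/3}$ and $t_*=\lceil N^{1/3}\ell^{-3}\rceil$. Call $W$ *small* if $|W|\le4t_*$. Let $\tau$ be the first time that some inventory is not small, or that some small set has $n_W>x$. We work on $t<\tau\wedge t_*$. There, listener $j$ hears a known word at rate $n_{P_j}/N\le x/N$. Hence $S\le x/N$, and (6) gives $\|Z-z\|_1\le C\ell x/N$.

*Holders.* Let $\dot\Lambda=2-\phi\Lambda/4$ with $\Lambda_0=1$, so that $1\le\Lambda_t\le1+2t$. The count $H_v$ rises by one at rate at most $x$. Repaints lower it at rate at least $\phi H_v/2$. Thus $Y=e^{H_v-x\Lambda}$ has drift at most $-\frac\phi4Y\ln Y\le1$. By optional stopping, it reaches $e^x$ with probability at most $(1+t_*)e^{-x}$. So w.o.p.
$$H_v\le2x\Lambda_t\quad\text{for all }v.\tag7$$

*In-inventory events.* For any $\pi_{ij}\in[0,1]$, the numerator in (4) is at most $2\mathbf 1_W(v)+\phi\Gamma_i+\Gamma_j$. For small $W$, the first term contributes at most $4x^2\Lambda/N$ at each $s$. The other two contribute functions whose integrals are at most $2\phi x^2\Lambda/N$ and $x^2/N$.

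*Noise.* Let $\omega(s)=\max_{1\le k\le4t_*}ks^{k-1}$ and $\|F\|_*^2=\int_0^1F^2/\omega\,ds$. Since $1\le\omega\le\min\{4t_*,(1-s)^{-1}\}$, we have $\|F\|_1\le\sqrt\ell\,\|F\|_*$. Also $\|\Gamma_i\|_*\le|P_i\cap W|/k_i$.

A jump of $G_W$ is bounded pointwise by $2\mathbf 1_W(v)+\Gamma_i+\Gamma_j$. Its norm is therefore at most $4$, and the rate-weighted sum of squared norms is at most $16n_W\le16x$. Stop $M_W$ at $\tau$, and for integer $m$ put
$$\eta_m=\sup_{m\le u\le m+1}\|M_W(u)-M_W(m)\|_*.$$
Lemma A with $\alpha=x^{-1/2}$ gives $\mathbb E[e^{\eta_m/(2\sqrt x)}\mid\mathcal F_m]\le C$. Consequently
$$\sum_{m<t_*}\eta_m\le10\,t_*\ell\sqrt x\tag8$$
fails with probability at most $C^{t_*}N^{-5t_*}$. There are at most $N^{4t_*}$ nonempty small sets, so w.o.p. (8) holds for all of them.

*A renewal inequality.* Put $K_t(u)=\int_0^1E_{u,t}b_u\,ds$. The equation for $g$ shows that $\int_0^tK_t(u)\,du\le1$. Now solve (5) and integrate over $s$. Use the bounds above, together with $\int_0^1e^{-(1-s)u}ds\le2/(1+u)$ and
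$$\Lambda_t\ge e^{-(\Phi_t-\Phi_u)/4}\Lambda_u,\qquad \Lambda_t\ge\int_0^te^{-(\Phi_t-\Phi_u)}du.$$
After integrating the noise by parts, we obtain
$$n_W(t)\le\int_0^tK_t(u)\,n_W(u)\,du+\xi(t),\tag9$$
$$\xi(t)=C\Big[t_*e^{-\Phi_t}+\frac{\ell x^2}{N}\Lambda_t+\sqrt\ell\sum_{m\le t}e^{-(\Phi_t-\Phi_m)}\eta_m\Big].$$

Cut time into *epochs* in which $\Phi$ grows by one, the last possibly incomplete. Both $\int\phi\Lambda\,dt$ and the total variation of $\Lambda$ are $O(t_*)$. On a complete epoch, $\inf\Lambda$ is at most the integral of $\phi\Lambda$ over that epoch. The suprema of $\Lambda$ over the epochs therefore sum to $O(t_*)$, and
$$\sum_{\text{epochs}}\sup\xi\le C\big(t_*+\ell x^2t_*/N+\ell^{3/2}t_*\sqrt x\big)\le Cx\,\ell^{-3/2}.\tag{10}$$

On an epoch starting at $t_0$,
$$z_u\le e^{-(1-s)(u-t_0)}+2\int_{t_0}^ue^{-(1-s)(u-u')}\phi_{u'}\,du'.$$
Hence $\int\|b_u\|_1du\le C\ell$ over the epoch. Split the epoch into $O(\ell)$ pieces on which this integral is at most $1/2$.

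Let $A_0$ and $A_1$ be the values of $\bar n_W$ before and after one piece. Since $K_t(u)\le\|b_u\|_1$, inequality (9) gives $A_1\le A_0+\frac12(A_1-A_0)+\sup\xi$. Thus $A_1\le A_0+2\sup\xi$. Summing over pieces and using (10), we find $\bar n_W\le Cx\ell^{-1/2}$ for every small $W$.

One step changes $n_W$ by at most $2$. Moreover, w.o.p. no agent listens $4t_*-1$ times by time $t_*$. Hence $\tau\ge t_*$ w.o.p., and consensus has not occurred before $t_*$. By then at least $Nt_*/2$ steps have been played w.o.p. ∎

## VI. Temperature response

### A. Linear response and preset schedules

From now on $\phi_t\ge\phi_0>0$. Then $\gamma$ and $b$ lie in $[2\phi_0,2]$, so $\phi_0\le g\le1/\phi_0$.

Let $U_{u,t}$ be the propagator of $\dot G=-\gamma G+b\int_0^1G\,ds$ on $C[0,1]$. It maps $g_u$ to $g_t$. The ratio $B=G/g$ satisfies
$$\dot B=(b/g)\Big(\int_0^1gB\,ds-B\Big).$$
So $\max B$ decreases, $\min B$ increases, and their difference $\operatorname{osc}B$ decays at a rate of at least $c$.

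Given a schedule on $[t,\infty)$, define
$$f_t(G)=\lim_{t'\to\infty}\int_0^1U_{t,t'}G\,ds,\qquad V_v=f_t(G_v).$$
The quantity $V_v$ is the analogue of Fisher's reproductive value [11]. The number $f_t(G)$ lies between the extremes of $G/g_t$, and $f_t=f_uU_{t,u}$ for $u\ge t$. Differentiating $f_u(E_{t,u}G)$ in $u$ shows that $f_t$ has the density
$$\int_t^\infty E_{t,u}(s)\,f_u(b_u)\,du\ \in[c,C].\tag{11}$$

Pathwise, $G_v(t)=g_t+\int_0^tU_{u,t}(e_v\,du+dM_v)$. Put $\bar e_v=\sup_{u\le t}\|e_v(u)\|$ and $\delta_v=\bar e_v+\ell^2\bar H_v^{1/2}$. By (A1) and integration by parts, each unit interval contributes $O(\delta_v)$. The oscillation of that contribution then decays exponentially, so
$$\operatorname{osc}(G_v/g_t)+\|G_v-V_vg_t\|\le C\delta_v.\tag{12}$$

The terms of $I_v$ in which $v$ itself is transmitted sum to $Q(G_v)/N+O(H_v/N)$. Here, with $n=\int_0^1G\,ds$ and $H=G(1)$,
$$Q(G)=(\pi-\phi)\Big(2nH-H\int_0^1G(us)\,du-nG\Big)-(1-\phi)(2s-1)\,nG.\tag{13}$$
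Counting the remaining terms and using (6),
$$\big\|e_v-Q(G_v)/N\big\|\le CH_v\big(\bar S+\ell^2N^{-1/2}\big)+\frac CN\sum_{v'\ne v}H_{vv'}H_{v'}.\tag{14}$$
By (A2), $\sum_{v'}H_{vv'}\le\ell^2H_v$.

*Proof of Theorem 3.* Here $f_t$ is deterministic, so $dV_v=f_t(e_v)\,dt+f_t(dM_v)$. Stop when some $H_v$ exceeds $\sqrt N$. Until then $S\le N^{-1/2}$ and $\|e_v\|\le C\ell^2$.

Up to time $\sqrt N\ell^{-3}$, the drift contributes $o(\sqrt N)$ to $V_v$. The martingale has predictable variance at most $CN\ell^{-3}$, so it is $o(\sqrt N)$ w.o.p. by Lemma A. Then (12) gives $H_v=o(\sqrt N)$ for all $v$. The process is therefore not stopped by that time, and at least $N^{3/2}/(2\ell^3)$ steps have been played. ∎

### B. The controller

By tossing a fresh coin for each step, the controller can realize any convex combination of points of $\mathcal A$. Take a point with $R>0$ and join it to a point with a different $\phi$. Choose two interior points of this segment near the first endpoint. We call them the *base* setting $(\pi,\phi)$ and the *pulse* setting $(\pi',\phi')$. Both have $R>0$. Hence $0<\phi<\pi$ and $0<\phi'<\pi'$, and $\phi\ne\phi'$ by construction.

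Under the base setting, $z$ and $g$ converge exponentially to
$$z_*=\frac{2\phi s}{\gamma},\qquad g_*=\frac{1-r}{(1-rs)^2},\qquad\text{where } r=\frac{1-\phi}{1+\phi}.$$
The limit defining $f_t$ is approached at a uniform rate. So, for a given future schedule, $f_t$ depends continuously on $z_t$ in operator norm. Under the base setting it tends to a functional $f_*$, whose density is proportional to $1/(1-rs)$ by (11).

Divide time into blocks of length $L=\lceil\ell^2\rceil$, ending at $t_m=mL$. At $t_m$ the controller chooses $\chi_m\in\{0,1\}$. If $\chi_m=1$, it uses the pulse setting on $(t_m,t_m+1]$. At all other times it uses the base setting.

We compute $f_t$ for the schedule containing only the pulses already decided. Let $D_m$ be the change in $f_{t_m}$ caused by deciding to pulse. Then
$$V_v(t)=1+\int_0^tf_u(e_v)\,du+\int_0^tf_u(dM_v)+\sum_{t_m\le t}\chi_mD_m\big(G_v(t_m)\big).\tag{15}$$
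We have $|D_m(G)|\le\operatorname{osc}(G/g_{t_m})$. By (12) and (A1), one block therefore changes $V_v$ by at most $CL\delta_v$.

The functionals $D_mU_{u,t_m}$ are known once $\chi_{m-1}$ has been chosen, and their norms are at most $Ce^{-c(t_m-u)}$. Hence
$$D_m\big(G_v(t_m)\big)=X_m^v+O(\bar e_v+N^{-1}),\qquad X_m^v=\int_{t_{m-1}}^{t_m}D_mU_{u,t_m}\,dM_v.\tag{16}$$
Here $X_m^v$ is a martingale increment that the controller can compute. The controller has three stages.

1. *Waiting.* Apply no pulses until a block ends with $\max_vV_v\ge N^{1/4}$. A maximizer $w$ becomes the *target*. The other words, and all words during this stage, are *rivals*.
2. *Ratchet.* Go through the levels $y=N^{1/4},2N^{1/4},4N^{1/4},\dots$ below $y_1=N^{2/3}\ell^{-3}$. After each block of level $y$, pulse with probability
$$\tfrac12+\theta X_m^w,\qquad\theta=(2\ell^2\sqrt y)^{-1},$$
truncated to $[0,1]$. The level ends when $V_w\notin(y/2,2y)$ just after a decision.
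3. *Release.* Decide no further pulses.

The ratchet works because a pulse distinguishes inventory sizes.

**Lemma 2.** *There are $k\ge1$ and $c>0$ such that, for large $N$ and all $m\ge1$, $|D_mU_{u,t_m}s^{k-1}|\ge c$ whenever $t_m-c\le u\le t_m$.*

*Proof.* Uniformly in $m$, $D_m$ tends to the functional $D$ computed from $z_*$. Polynomials are dense and $U$ is continuous in time, so it suffices to show that $D\ne0$.

Put the decision at time $0$ and let $A=u-\Phi_u$, which increases with $u$. Then $E_{0,u}=e^{sA}e^{-u-\Phi_u}$, and the density (11) equals
$$\int_0^\infty e^{sA}\,e^{-u-\Phi_u}\Big[f_u(z_u)+\frac{2\phi_u}{1-\phi_u}f_u(1)\Big]dA.$$
Without a pulse, the factor multiplying $e^{sA}$ is continuous. With a pulse it jumps at $u=1$, because $\phi\ne\phi'$ and $f_u(1)>0$. By uniqueness of Laplace transforms, the two densities differ. ∎

### C. Growth of the target

**Proposition 3.** *For every small enough $a>0$, there is a stopping time $t_a$ such that, with high probability:*

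- *$t_a\le CN^{1/3}\ell^3$, and no pulse acts after $t_a$;*
- *every rival has $H_v(t_a)\le N^{2/5}$;*
- *$n_w\ge aN$ throughout $[t_a,t_a+c/a]$, with $c$ independent of $a$.*

*Proof.* Let $h=\bar H_w/N$, with $h=0$ in the waiting stage. Fix a small constant $\epsilon$, and then take $a\ll\epsilon$. Stop the process if a rival has $H_v>N^{2/5}$, if $h>\epsilon$, if a level ends downward, or if $t>N^{1/3}\ell^4$. All estimates below are made before this stop, and together they show that it does not occur.

We have $\bar S\le h^2+N^{-3/5}$. So (14), (A2) and (A3) give
$$\|e_w-Q(G_w)/N\|\le CH_w\big(h^2+\ell^2N^{-1/2}\big),\tag{17}$$
$$\|e_v\|\le C\big(N^{2/5}h^2+\ell^2h+\ell^2N^{-1/10}\big)\quad\text{for rivals }v.\tag{18}$$
After the waiting stage, $\bar H_w\ge cN^{1/4}$ and hence $\delta_w\le C(h+o(1))\bar H_w$. For small $\epsilon$, (12) then yields
$$\bar H_w\le C\bar V_w.\tag{19}$$

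*Waiting.* A block changes each $V_v$ by $O(\ell^4N^{1/5})=o(N^{1/4})$, so $V_v\le(1+o(1))N^{1/4}$. By (11), $\sum_vV_v\le CN$. Thus $\sum_vV_v^2\le CN^{5/4}$.

Repaints occur at rate at least $cN$. Each erases a word from the listener and lowers that word's value by at least $c\ell^{-2}$, by (11) and (A2). The drift of $\sum_vV_v^2$ is therefore at least $cN\ell^{-4}-C\ell^2N^{9/10}$. By optional stopping, the stage has mean duration $O(N^{1/4}\ell^4)$. It lasts less than $N^{1/3}$ with high probability.

*Ratchet.* Consider level $y$. As long as $\bar V_w\le3y$, (17) and (19) give
$$\bar e_w\le C\big(y^2/N+\ell^2yN^{-1/2}\big)=o\big(\sqrt y\,\ell^{-4}\big).$$
A block then changes $V_w$ by $o(y)$. So the level starts with $V_w=(1+o(1))y$, and $V_w$ stays in $[y/3,3y]$.

Put $y_w=y$, and $y_v=N^{2/5}$ for rivals. By Lemma A, $X_m^v/\sqrt{y_v}$ has exponential tails conditionally on the start of the block. The truncation of the pulse probability thus has a negligible effect. It follows that
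$$\chi_mX_m^v-\theta\langle X_m^v,X_m^w\rangle$$
has conditional mean $N^{-\omega(1)}$, where the bracket is the predictable covariation over the block. Truncate these variables at $C\ell^2\sqrt{y_v}$ and apply Azuma's inequality. Then w.o.p., over the first $J$ blocks of the level,
$$\sum\chi_mX_m^v=\theta\sum\langle X_m^v,X_m^w\rangle+O\big(\ell^3\sqrt{Jy_v}\big).\tag{20}$$
By Lemma A, the martingale integral in (15) obeys the same error bound.

For the target, (12) gives $G_w/V_w=g_*+o(1)$ in the last time unit of each block. By the continuity theorem for generating functions, the coefficients converge too. All coefficients of $g_*$ are positive. So at least $cy$ holders of $w$ have the inventory size $k$ of Lemma 2.

Each of these is repainted by a non-holder of $w$ at rate at least $\phi/2$. Such an event changes $G_w$ by exactly $-s^{k-1}$. Hence $\langle X_m^w,X_m^w\rangle\ge cy$. By (15), (16) and (20), $J$ blocks increase $V_w$ by at least
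$$cJ\sqrt y\,\ell^{-2}-C\ell^3\sqrt{Jy}.$$
For $J=O(\ell^2\sqrt y)$, the second term is $o(y)$. The level therefore ends upward within $C\ell^2\sqrt y$ blocks. The whole stage lasts $O(\ell^4\sqrt{y_1})=O(N^{1/3}\ell^{5/2})$.

For a rival $v$, an interaction changes both $G_v$ and $G_w$ only if the two agents hold both words between them. By (A3), this happens at rate at most
$$2H_{vw}+2H_vH_w/N\le C(N^{-3/5}y+\ell^2).$$
Thus $\theta|\langle X_m^v,X_m^w\rangle|\le C$. By (16), (18) and (20), all pulses together add at most $N^{11/30+o(1)}=o(N^{2/5})$ to $V_v$.

*Release.* One further block changes $V_w$ by a factor $1+o(1)$. After it, $g_t=g_*+o(1)$ and $f_t=f_*+o(1)$. For the analysis we continue the doubling levels, now ending each at the instant $V_w$ leaves $(y/2,2y)$. The last level is the one with $4aN\le y<8aN$, and $t_a$ is its starting time. By (19) and (12), $h\le Cy/N\le Ca<\epsilon$ and $G_w/V_w=g_*+O(a)$.

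To evaluate the drift, note that $g_*(1)=1/(1-r)$ and $\int_0^1g_*(us)\,du=(1-r)/(1-rs)$. Also
$$\int_0^1\frac{g_*\,ds}{1-rs}=\frac{2-r}{2(1-r)},\qquad\int_0^1\frac{s\,g_*\,ds}{1-rs}=\frac1{2(1-r)}.$$
Substituting in (13), and using $-\ln(1-r)\ge r+r^2/2$, gives
$$(1-r)\int_0^1\frac{Q(g_*)}{1-rs}\,ds=2(\pi-\phi)\Big(\frac{-\ln(1-r)}r-1\Big)-\frac{(1-\pi)r}2\ \ge\ \frac{rR}2>0.\tag{21}$$

By (17) and (21), the drift of $V_w$ lies between $cy^2/N$ and $Cy^2/N$. Over time $O(N/y)$ its martingale part is $O(\ell\sqrt N)=o(y)$ w.o.p. Each level thus ends upward, after a time between $cN/y$ and $CN/y$. These times sum to $O(N/y_1)=O(N^{1/3}\ell^3)$. The last level lasts at least $c/a$, and during it $n_w=(1+O(a))V_w\ge aN$.

Finally, summing over levels gives $\int h^2dt\le Ca$. For every rival, (15), (18) and Lemma A now give $V_v\le(Ca+o(1))N^{2/5}$. By (12), $H_v\le N^{2/5}/2$. This excludes the last stopping condition. ∎

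## VII. Mean-field theory of the takeover

The target now has positive density, while each rival has vanishing density. We show that $R>0$ suffices for it to take over.

### A. One word against many

Describe an agent by $(\sigma,d)$, where $\sigma\in\{0,1\}$ indicates whether it holds $w$ and $d$ counts its rivals. It transmits $w$ with probability $\mu=\sigma/(1+d)$. We allow $d=\infty$ to make the state space compact.

Consider a bounded time interval after $t_a$. Each $H_v$ increases at rate at most $H_v$. By Lemma A, w.o.p. any doubling above $N^{2/5}$ takes time at least $1/4$. So rivals keep $o(N)$ holders, and in-inventory transmissions of rivals have total rate $o(N)$.

The empirical average of a continuous function of $(\sigma,d)$ has bounded drift, and its martingale part has variance $O(1/N)$. The empirical law is therefore tight, and every limit point is continuous and solves the mean-field equation. To write this equation, multiply time by $1-\phi$ and set
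$$\lambda=\frac{2\phi}{1-\phi},\qquad\kappa=\frac{\pi-\phi}{1-\phi}\le1,\qquad\text{so that}\quad3\kappa-1=\frac R{1-\phi}>0.$$
It is the forward equation of the following chain, with inputs $p_t=\mathbb E\mu$ and $\rho_t=\mathbb E\sigma$:

- at rate $\lambda$, reset to $(1,0)$ with probability $p$, and to $(0,1)$ otherwise;
- at rate $1-p$, increase $d$ by one;
- at rate $p$, set $\sigma=1$;
- at rate $\kappa(\sigma p+\mu\rho)$, jump to $(1,0)$.

The first move collects the baseline acceptance probability $\phi$, in both roles. A speaker really resets to $(1,0)$ with probability $\mu$, but this gives the same forward equation because $\mathbb E\mu=p$. The last move collects the excess $\pi-\phi$. In particular,
$$\dot\rho=\lambda(p-\rho)+p(1-\rho).$$

**Lemma 4.** *For constant inputs $p\in(0,1)$ and $\rho=\rho(p)\equiv p(\lambda+1)/(\lambda+p)$, the stationary chain has $\mathbb E\mu\ge p+cp^2(1-p)$, with $c$ independent of $p$.*

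*Proof.* Put $q=1-p$, $\vartheta=q/(\lambda+1)$ and $\Theta=1/(1-\vartheta)=\rho/p$. The state $(0,d)$, $d\ge1$, has stationary mass $\lambda\vartheta^d$. Holders of size $k=d+1$ are thus created, by resets or by learning $w$, at rate $\iota_k=\lambda p\vartheta^{k-1}$. Between resets their size has generator
$$\mathcal KF(k)=q\,\Delta F(k)+\kappa(p+\rho/k)\big(F(1)-F(k)\big),\qquad\Delta F(k)=F(k+1)-F(k).$$
Let $F$ be the bounded solution of $(\lambda-\mathcal K)F=1/k$. Then $\mathbb E\mu=\sum_k\iota_kF(k)$.

Two copies of this size chain can be coupled so that they stay ordered. Hence $\Delta F\le0$. Considering the time before the first move also gives $|\Delta F(1)|\ge1/(2\lambda+6)$.

Next, $F$ is convex. Multiply its equation by $k$ and take second differences. With $\lambda'=\lambda+\kappa p$,
$$\big(\lambda'(k+2)+\kappa\rho+qk\big)\Delta^2F(k)=q(k+2)\Delta^2F(k+1)-2\lambda'\Delta F(k)\ge q(k+2)\Delta^2F(k+1).$$
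The ratio of the coefficients tends to $q/(q+\lambda')<1$, and $\Delta^2F$ is bounded. Iterating the inequality gives $\Delta^2F\ge0$.

Now take the trial measure $\nu_k=p(1-\vartheta)k\vartheta^{k-1}$. For $n\ge0$,
$$\sum_{k>n}\nu_k=p\vartheta^n(\Theta+n),\qquad\sum_{k>n}\frac{\nu_k}k=p\vartheta^n.$$
Its residual $\zeta=\iota+\nu(\mathcal K-\lambda)$ has total mass zero, and $\sum_k\zeta_kF(k)=\mathbb E\mu-p$. For $n\ge1$, counting the flux into $\{k>n\}$ gives
$$\sum_{k>n}\zeta_k=\lambda p\Theta\vartheta^n+q\nu_n-\lambda'p\vartheta^n(\Theta+n)-\kappa\rho p\vartheta^n=p^2\vartheta^n\big[n-\kappa(2\Theta+n)\big].$$
Summation by parts yields
$$\mathbb E\mu-p=p^2\sum_{n\ge1}\vartheta^n\big[(1-\kappa)(\Theta-n)+(3\kappa-1)\Theta\big]\,|\Delta F(n)|.$$

The sequence $\vartheta^n(\Theta-n)$, $n\ge1$, sums to zero and changes sign once, from positive to negative. Since $|\Delta F(n)|$ is nonincreasing, its contribution is nonnegative. The remaining contribution is at least $(3\kappa-1)p^2\vartheta|\Delta F(1)|$. ∎

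Call a state higher if $\sigma$ is larger and $d$ is smaller. For two chains with ordered inputs, each of the four moves can be coupled to preserve this order. A common reset creates the order.

Suppose that $p_u\ge p$ on $[t-t',t]$. On the second half of this interval, $\rho_u\ge\rho(p)-e^{-\lambda t'/2}$. Couple the chain there to the stationary chain of Lemma 4. The coupling fails only if there is no reset, or through the small deficit in $\rho$. Hence
$$p_t\ge p+cp^2(1-p)-Ce^{-ct'}.\tag{22}$$

By Proposition 3, every limit trajectory has $p_t\ge a$ on an initial interval of length $c/a$. Fix $a$ so small that, for $p=a$ and this length, the right side of (22) exceeds $a$. By continuity, $p_t$ then never falls below $a$. Applying (22) repeatedly raises the eventual lower bound from $p$ to $p+\frac c2p^2(1-p)$. So $p_t\to1$, uniformly over limit trajectories.

Let $Y$ count the agents whose inventory is not $\{w\}$. Each has $\mu\le1/2$, so $Y\le2(N-n_w)$. We conclude that for every $\epsilon_2>0$, with high probability $Y\le\epsilon_2N$ at time $t_a+O(1)$.

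### B. Final collapse

We return to the finite system. Define
$$\psi(1,d)=\frac{1-\mu}{\pi+\pi\mu+\phi(1-\mu)},\qquad\psi(0,d)=\frac{1+(1-\phi)\psi(1,d)}{1+\phi}.$$
Let $\Psi$ be the sum of $\psi$ over all agents. Then $cY\le\Psi\le CY$.

Suppose an agent meets a holder of $\{w\}$ at unit rate in each role. By the update rule, this changes $\Psi$ at mean rate
$$-(1-\mu)\big[1-2\phi\,\psi(0,1)-(1-\phi)\psi(1,1)\big]=-(1-\mu)\frac{(1-\phi)R}{(1+\phi)(3\pi+\phi)}.$$
Interactions between two of the $Y$ agents have total rate at most $Y^2/N$. So, for some constant $\epsilon_1>0$, the drift of $\Psi$ is at most $-c\Psi$ while $Y\le\epsilon_1N$.

Starting from $Y\le\epsilon_2N$, this region is left with probability at most $C\epsilon_2/\epsilon_1$, by optional stopping. The probability of remaining in it with $Y>0$ for time $C\ell$ is $o(1)$. The controller does not depend on $\epsilon_2$, which is arbitrary. Consensus therefore occurs by time $CN^{1/3}\ell^3$ with high probability, and Theorem 2 follows. ∎

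## VIII. Discussion and outlook

For every architecture covered by Theorem 2, the best achievable consensus exponent is exactly $4/3$. The two rates play different roles. The condition $R>0$ of Ref. [6] drives the growth and takeover of the target, while the acceleration comes from varying $\phi$. Indeed, if temperature moves only $\pi$ and leaves $\phi>0$ fixed, Theorem 3 applies to every controller.

The bounds also constrain the interpretation of measurements. An effective exponent below $4/3$, such as the central value $1.28$ reported for `mistral:7b` [6], cannot be asymptotic in the two-rate model. At fixed $\phi>0$, the same holds for any exponent below $3/2$. If such values persisted at large $N$, they would reveal listener behaviour that the two rates do not capture.

Our results concern the idealized two-rate rule at large $N$, with a controller that observes the population. They do not predict a gain at $N\le150$. A factor of order $\ln^6N$ separates Theorems 1 and 2. We also leave open what feedback can achieve when $\phi$ vanishes identically, or when $R\le0$ at every temperature.

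## Appendix: Concentration estimates

The following is a Freedman-type bound, proved with Pinelis's test function [12].

**Lemma A.** *Let $M$ be a compensated jump process in a Hilbert space, with $M_0=0$, bounded jump rates and jumps of norm at most $J$. Suppose the time integral of the rate-weighted squared jump norms is at most $\varsigma$. For $0<\alpha\le1/(2J)$,*
$$\mathbb P\big(\sup_t|M_t|\ge y\big)\le2e^{-\alpha y+\alpha^2\varsigma}.$$

*Proof.* The Hessian of $\cosh(\alpha|\cdot|)$ is at most $\alpha^2\cosh(\alpha|\cdot|)$, and the latter changes by at most a factor $e^{1/2}$ along a jump. Let $\varsigma_t$ be the integral up to time $t$. By Taylor's formula, $\cosh(\alpha|M_t|)e^{-\alpha^2\varsigma_t}$ is a supermartingale. The maximal inequality gives the claim. ∎

The following three bounds hold w.o.p., for all words and agents and all $t\le N$.

First, for $t-1\le u\le t$,
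$$\|M^Z(t)-M^Z(u)\|\le\ell^2N^{-1/2},\qquad\|M_v(t)-M_v(u)\|\le\ell^2\bar H_v(t)^{1/2}.\tag{A1}$$
Indeed, $Z(s)$ jumps by at most $2/N$ at rate at most $N$, and $G_v(s)$ jumps by at most $2$ at rate at most $2H_v$. Apply Lemma A with a union bound over words, integer starting times, dyadic bounds on $\bar H_v$, and a polynomially fine grid of $s$. The grid suffices because the martingales are $N^C$-Lipschitz in $s$.

Second, if $\phi_t\ge\phi_0$, then
$$k_i\le\ell^2.\tag{A2}$$
A larger inventory requires a run of at least $\ell^2-1$ refusals of unknown words, and each refusal has conditional probability at most $1-\phi_0$.

Third, if also $\pi_t\ge\phi_0$, then for $v\ne v'$,
$$H_{vv'}\le\frac{16}{\phi_0}\frac{\bar H_v\bar H_{v'}}N+\ell^2.\tag{A3}$$
The count $H_{vv'}$ rises by one at rate at most $2H_vH_{v'}/N$. It falls at rate at least $\phi_0H_{vv'}/2$, since a speaker who receives YES collapses. Hence $Y=\exp\big(H_{vv'}-16\bar H_v\bar H_{v'}/(\phi_0N)\big)$ has drift at most $-\frac{\phi_0}4Y\ln Y\le1$. It reaches $e^{\ell^2}$ by time $N$ with probability at most $(N+1)e^{-\ell^2}$.
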